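# THE EXACT STEP SIZE THRESHOLD OF THE TOTALLY RELAXED TSENG METHOD FOR MONOTONE VARIATIONAL INEQUALITIES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The totally relaxed self-adaptive Tseng method linearizes every constraint and adapts its step size to the cost operator, but not to the constraints. We determine how large its initial step size $\lambda_1$ may be for a monotone Lipschitz operator on a Hilbert space and convex constraints with Lipschitz gradients. Let $\mu$ be the parameter of the step size rule. Let $M$ be the Lipschitz constant of the sum of the constraint gradients, weighted by Lagrange multipliers of the solution nearest to the anchor. The inertial Halpern form of the method converges strongly if
$$\lambda_1M<\frac{4(1-\mu^4)}{3+6\mu^2-\mu^4}.$$
For every value of $\lambda_1M$ above this bound, there is a problem in $\mathbb R^3$ with three constraints on which the method can approach an infeasible cycle from a feasible start. For $1/L$-cocoercive operators and the method without Tseng's correction, the corresponding sharp condition is $\lambda(2L+3M)<4$.

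**Keywords.** Lagrange multiplier; Monotone operator; Self-adaptive step; Totally relaxed; Variational inequality.

## 1. Introduction

Let $H$ be a real Hilbert space, let $h_1,\dots,h_m:H\to\mathbb R$ be convex and differentiable, and put $C:=\{x\in H:h_i(x)\le0,\ i=1,\dots,m\}$. Given $F:H\to H$, the Variational Inequality Problem (VIP) asks for a point $u\in C$ with
$$\langle F(u),v-u\rangle\ge0,\quad\forall\,v\in C.\tag{1.1}$$
Its solution set is denoted by $VIP(C,F)$.

Since the projection onto $C$ may be expensive, Fukushima [1] replaced $C$ by a half-space obtained by linearizing a constraint. Censor et al. [2] brought this device into the extragradient method, and He and Wu [3] proved convergence of a method of this kind. The totally relaxed method of He et al. [4] linearizes all the constraints. It projects onto
$$C(x):=\{z\in H:h_i(x)+\langle\nabla h_i(x),z-x\rangle\le0,\ i=1,\dots,m\}\supset C.$$
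Oyewole and Reich [5] combined these sets with Tseng's method [6], inertia, Halpern's iteration and a fixed point mapping $T$. They used a self-adaptive step size as in [7], governed by a parameter $\mu\in(0,1)$.

This step size reacts only to the variation of $F$. Linearization, however, also creates an error that depends on the curvature of the constraints. This leads to our question: *exactly how much curvature can the totally relaxed method tolerate?*

We measure the curvature at a solution $u$ by the Lipschitz constant $M(u)$ of $\sum_i\gamma_i\nabla h_i$, where the $\gamma_i$ are Lagrange multipliers at $u$. Constraints that are inactive at $u$ do not contribute, however strongly curved they are. For monotone $F$ and $T=I$, we show that the threshold for $\lambda_1M(u)$ is
$$\Theta(\mu):=\frac{4(1-\mu^4)}{3+6\mu^2-\mu^4}.\tag{1.2}$$
Below it the method converges strongly (Theorem 3.1). Above it the method can cycle, already with three constraints (Theorem 3.2).

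The closest results known to us are sufficient conditions. The extragradient-type methods of [3, 4] use conditions of the form $2\lambda M'<1-\mu^2$, where $M'$ is an a priori bound for the curvature term. The number $\Theta(\mu)$ exceeds $(1-\mu^2)/2$ by a factor between $2$ and $8/3$. In convex minimization, Zhang and Lan [8] used smoothness constants of the Lagrangian to choose step sizes for linearized constraints. We know of no earlier exact threshold for these methods.

Theorem 3.1 of [5] puts no restriction on the initial step size. However, the proof of [5, Lemma 3.3] applies (1.1) at a point $y_n$ which need not lie in $C$. Our Theorem 3.2 shows that a restriction is indeed needed. For pseudomonotone operators, no positive bound on $\lambda_1M(u)$ suffices (Example 4.1).

Related primal methods are studied in [9, 10]. Yao et al. [10] ask whether the averaged iterates of primal extragradient methods become asymptotically feasible. For the unanchored totally relaxed Tseng method, we show that they do so at the rate $O(1/N)$ below the threshold, and that they need not above it. A damping factor in the step size rule removes the restriction on $\lambda_1$ for this unanchored method (Theorem 3.3). We also find the exact threshold of the totally relaxed projection method for cocoercive operators (Theorem 3.4 and Example 4.2).

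Our proof adds a multiple of the Lagrangian gap to the squared distance from the solution. Lyapunov functions containing function values have been used to enlarge step size ranges elsewhere, for instance for the Chambolle–Pock method [11]. The damping in Theorem 3.3 borrows the idea of accumulating squared residuals from AdaGrad-type rules such as that of [12].

## 2. Preliminaries

We write $x_n\rightharpoonup x$ for weak convergence and $P_D$ for the metric projection onto a nonempty, closed and convex set $D$. A point $y\in D$ equals $P_Dx$ if and only if $\langle x-y,v-y\rangle\le0$ for all $v\in D$.

If $T:H\to H$ is firmly nonexpansive, then its fixed point set $\operatorname{Fix}T$ is closed and convex, $I-T$ is demiclosed at zero, and
$$\|Tz-u\|^2\le\|z-u\|^2-\|z-Tz\|^2,\quad\forall\,z\in H,\ u\in\operatorname{Fix}T.\tag{2.1}$$
These facts and the next three lemmas are standard; see [13].

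**Definition 2.1.** A *multiplier* at $u\in VIP(C,F)$ is a vector $\gamma\in[0,\infty)^m$ such that
$$F(u)+\sum_{i=1}^m\gamma_i\nabla h_i(u)=0,\qquad\gamma_ih_i(u)=0\quad(i=1,\dots,m).$$
We denote by $M(u)$ the infimum, over all multipliers at $u$, of the Lipschitz constant of $\sum_i\gamma_i\nabla h_i$ on $H$. If there is no multiplier, then $M(u):=\infty$.

Under Slater's condition, every solution has a multiplier.

**Lemma 2.1.** *If $f:H\to\mathbb R$ has a $K$-Lipschitz gradient, then $f(x+e)\le f(x)+\langle\nabla f(x),e\rangle+\frac K2\|e\|^2$. If also $f\ge0$, then $\|\nabla f(x)\|^2\le2Kf(x)$, and consequently $\sqrt{f(x+e)}\le\sqrt{f(x)}+\sqrt{K/2}\,\|e\|$.*

**Lemma 2.2** (Minty). *Let $F$ be monotone and continuous. A point $u\in C$ solves (1.1) if and only if $\langle F(v),v-u\rangle\ge0$ for all $v\in C$. In particular, $VIP(C,F)$ is closed and convex.*

**Lemma 2.3** (Opial). *Let $\emptyset\ne D\subset H$. If $\|x_n-v\|$ converges for each $v\in D$ and all weak cluster points of $\{x_n\}$ lie in $D$, then $\{x_n\}$ converges weakly to a point of $D$.*

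**Lemma 2.4.** [14] *Let $a_n\ge0$, $c_n\in(0,1)$, $\sum c_n=\infty$ and $a_{n+1}\le(1-c_n)a_n+c_nB_n$. Suppose that $\limsup_kB_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

## 3. Main Results

We work under the following hypotheses.

**Assumption 3.1.**

(A1) Each $h_i$ is convex and has an $L_i$-Lipschitz gradient.

(A2) $F:H\to H$ is monotone and $L$-Lipschitz.

(A3) $T:H\to H$ is firmly nonexpansive and $\Gamma:=VIP(C,F)\cap\operatorname{Fix}T\ne\emptyset$.

(A4) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0\le\varepsilon_n=o(\alpha_n)$.

The next algorithm is the Hilbert space form of the method of [5], with inertia of either sign.

**Algorithm 3.1.** Totally relaxed self-adaptive Tseng method

**Initialization:** Choose $\mu\in(0,1)$, $\lambda_1>0$ and $w,x_0,x_1\in H$.

**Iterative step:** For $n\ge1$, choose $\theta_n\in\mathbb R$ with $|\theta_n|\|x_n-x_{n-1}\|\le\varepsilon_n$ and compute
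$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=P_{C(w_n)}(w_n-\lambda_nF(w_n)),\\ z_n=y_n-\lambda_n(F(y_n)-F(w_n)),\\ x_{n+1}=\alpha_nw+(1-\alpha_n)Tz_n,\\ \lambda_{n+1}=\min\left\{\lambda_n,\dfrac{\mu\|y_n-w_n\|}{\|F(y_n)-F(w_n)\|}\right\}.\end{cases}\tag{3.1}$$
A quotient with zero denominator is read as $+\infty$.

The sequence $\{\lambda_n\}$ is nonincreasing, and by (A2) it has a positive limit $\lambda_\infty$. Moreover,
$$\lambda_n\|F(y_n)-F(w_n)\|\le\rho_n\|y_n-w_n\|,\qquad\rho_n:=\mu\lambda_n/\lambda_{n+1}\to\mu.\tag{3.2}$$

We first study a single step. Given $x\in H$ and $\lambda>0$, put
$$y=P_{C(x)}(x-\lambda F(x)),\quad d=x-y,\quad b=\lambda(F(x)-F(y)),\quad z=y+b,\quad s=x-z=d-b.\tag{3.3}$$
Since $x+z=2y+d+b$, every $v\in H$ satisfies
$$\|x-v\|^2-\|z-v\|^2=2\langle s,y-v\rangle+\|d\|^2-\|b\|^2.\tag{3.4}$$
We also have $x-\lambda F(x)-y=s-\lambda F(y)$ and $C\subset C(x)$. The projection inequality and monotonicity therefore give
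$$\langle s,y-v\rangle\ge\lambda\langle F(y),y-v\rangle\ge\lambda\langle F(v),y-v\rangle,\quad\forall\,v\in C.\tag{3.5}$$

**Lemma 3.1.** *Assume (A1) and (A2). Let $y_k=P_{C(w_k)}(w_k-\lambda_kF(w_k))$, where $\{\lambda_k\}$ has a finite positive limit. If $w_k\rightharpoonup\bar x$ and $\|w_k-y_k\|\to0$, then $\bar x\in VIP(C,F)$.*

*Proof.* We have $h_i(w_k)\le\langle\nabla h_i(w_k),w_k-y_k\rangle\to0$, so $\bar x\in C$ by weak lower semicontinuity. The vectors $s$ in (3.3) tend to zero. Hence (3.5) gives $\langle F(v),\bar x-v\rangle\le0$ for all $v\in C$, and Lemma 2.2 applies. □

The following estimate is the key to the threshold.

**Lemma 3.2.** *Assume (A1) and (A2). Let $\gamma$ be a multiplier at $u$, put $g=\sum_i\gamma_ih_i$, and let $\nabla g$ be $M$-Lipschitz with $M>0$. For $c\ge0$ define*
$$\varphi(x)=g(x)+\langle F(u),x-u\rangle,\qquad V(x)=\|x-u\|^2+2c\lambda\varphi(x).$$
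*Then $\varphi$ is convex and $\varphi\ge\varphi(u)=0$. If $\|b\|\le\rho\|d\|$ in (3.3), then*
$$V(x)-V(z)\ge\Big[1-\rho^2-\lambda M\big(1-c(1-\rho^2)+c^2(1+\rho^2)\big)\Big]\|d\|^2+\frac\lambda M\|\nabla\varphi(x)-M(d-cs)\|^2.\tag{3.6}$$

*Proof.* By Definition 2.1, $\varphi(u)=0$ and $\nabla\varphi(u)=0$. As $\varphi$ is convex, it is nonnegative. Put $p=\nabla\varphi(x)$.

Multiply the inequalities expressing $y\in C(x)$ by $\gamma_i$ and add them. This gives $g(x)-\langle\nabla g(x),d\rangle\le0$. Hence, by Lemma 2.1,
$$\langle F(u),y-u\rangle\ge\varphi(x)-\langle p,d\rangle\ge\frac{\|p\|^2}{2M}-\langle p,d\rangle.$$
The same lemma gives $\varphi(x)-\varphi(z)\ge\langle p,s\rangle-\frac M2\|s\|^2$. Combining these inequalities and completing the square, we obtain
$$2\langle F(u),y-u\rangle+2c(\varphi(x)-\varphi(z))\ge\frac1M\|p-M(d-cs)\|^2-M\big(\|d-cs\|^2+c\|s\|^2\big).\tag{3.7}$$
Now $2\langle d,s\rangle-\|s\|^2=\|d\|^2-\|b\|^2$. Monotonicity gives $\langle b,d\rangle\ge0$, so $\|s\|^2\le\|d\|^2+\|b\|^2$. Therefore
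$$\begin{aligned}\|d-cs\|^2+c\|s\|^2&=\|d\|^2-c(\|d\|^2-\|b\|^2)+c^2\|s\|^2\\&\le\big(1-c(1-\rho^2)+c^2(1+\rho^2)\big)\|d\|^2.\end{aligned}$$
Finally, (3.4) and (3.5) give
$$\|x-u\|^2-\|z-u\|^2\ge(1-\rho^2)\|d\|^2+2\lambda\langle F(u),y-u\rangle.$$
Adding $2c\lambda(\varphi(x)-\varphi(z))$ to both sides and using (3.7), we arrive at (3.6). □

**Remark 3.1.** For $\rho=\mu$, the bracket in (3.6) is largest at
$$c_\mu:=\frac{1-\mu^2}{2(1+\mu^2)},$$
where it equals $(1-\mu^2)(1-\lambda M/\Theta(\mu))$. For $c=0$ it equals $1-\mu^2-\lambda M$.

**Theorem 3.1.** *Let Assumption 3.1 hold and put $u=P_\Gamma w$. Suppose that either*

(a) *$T=I$ and $\lambda_1M(u)<\Theta(\mu)$, or*

(b) *$\lambda_1M(u)<1-\mu^2$.*

*Then the sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to $u$.*

*Proof.* Choose $\gamma$ and $M>0$ as in Lemma 3.2 so that the assumed inequality holds with $M$ in place of $M(u)$. Take $c=c_\mu$ in case (a) and $c=0$ in case (b). Put
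$$V_n(x)=\|x-u\|^2+2c\lambda_n\varphi(x),\qquad a_n=V_n(x_n).$$
The functions $V_n$ are convex, vanish at $u$, and satisfy $0\le V_{n+1}\le V_n$. Their gradients are $K$-Lipschitz with $K=2+2c\lambda_1M$.

By (3.2) and Remark 3.1, the bracket in (3.6) at step $n$ is bounded below by a positive constant for large $n$. Also, $\|d-cs\|$ is at most a fixed multiple of $\|d\|$. Hence there is $\sigma\in(0,1)$ such that, for large $n$,
$$V_n(z_n)\le V_n(w_n)-\sigma\big(\|w_n-y_n\|^2+\|\nabla\varphi(w_n)\|^2\big).\tag{3.8}$$
Put
$$R_n:=\|w_n-y_n\|^2+\|\nabla\varphi(w_n)\|^2+\|z_n-Tz_n\|^2.$$
Then $V_n(Tz_n)\le V_n(w_n)-\sigma R_n$. In case (a) this is (3.8), and in case (b) it follows from (3.8) and (2.1). By Lemma 2.1 and (A4),
$$V_n(w_n)\le\Big(1+\frac{\alpha_n}2\Big)a_n+\Big(1+\frac2{\alpha_n}\Big)\frac K2\varepsilon_n^2=\Big(1+\frac{\alpha_n}2\Big)a_n+o(\alpha_n).$$
Convexity now yields $a_{n+1}\le(1-\alpha_n/2)a_n+\alpha_n(V_1(w)+o(1))$. Thus $\{a_n\}$ is bounded, and so are $\{x_n\}$ and $\{w_n\}$. By (3.8), $\{y_n\}$, $\{z_n\}$ and $\{Tz_n\}$ are bounded too.

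Since $x_{n+1}-\alpha_n(w-u)=\alpha_nu+(1-\alpha_n)Tz_n$, the gradient inequality and convexity give
$$V_n(x_{n+1})\le(1-\alpha_n)V_n(Tz_n)+\alpha_n\langle\nabla V_n(x_{n+1}),w-u\rangle.$$
Consequently, for large $n$,
$$a_{n+1}\le\Big(1-\frac{\alpha_n}2\Big)a_n-(1-\alpha_n)\sigma R_n+\frac{\alpha_n}2B_n,\tag{3.9}$$
where the sequence
$$B_n=4\langle x_{n+1}-u+c\lambda_n\nabla\varphi(x_{n+1}),w-u\rangle+o(1)$$
is bounded.

Suppose that $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then (3.9) gives $R_{n_k}\to0$. It follows that $\|z_{n_k}-w_{n_k}\|\to0$, $\|x_{n_k+1}-w_{n_k}\|\to0$ and $\nabla\varphi(x_{n_k+1})\to0$. By Lemma 3.1 and the demiclosedness of $I-T$, every weak cluster point of $\{x_{n_k+1}\}$ lies in $\Gamma$. Since $u=P_\Gamma w$, we get $\limsup_kB_{n_k}\le0$. Lemma 2.4 now shows that $\|x_n-u\|^2\le a_n\to0$. □

**Remark 3.2.** For bounded $C$, the hypothesis can be secured without knowing $u$. Suppose that $h_i(\bar x)\le-\sigma<0$ for all $i$. Then $\varphi(\bar x)\ge0$ and monotonicity give
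$$\sigma\sum_i\gamma_i\le\langle F(u),\bar x-u\rangle\le\langle F(\bar x),\bar x-u\rangle.$$
Hence $M(u)\le\sigma^{-1}\|F(\bar x)\|\operatorname{diam}(C)\max_iL_i$.

We now prove that $\Theta(\mu)$ cannot be increased.

**Theorem 3.2.** *Let $\mu\in(0,1)$, $\lambda_1>0$ and $M>\Theta(\mu)/\lambda_1$. There exist an affine monotone operator $F$ on $\mathbb R^3$, with Lipschitz constant less than $\mu/\lambda_1$, and convex $C^\infty$ functions $h_1,h_2,h_3$ with Lipschitz gradients, such that the following statements hold.*

(i) *The VIP has a unique solution $u$, its multiplier is unique, and $M(u)=M$.*

(ii) *There are a point $X_*$ with $\max_ih_i(X_*)<0$ and a number $\epsilon>0$ with the following property. If $T=I$, $w=x_0=x_1=X_*$, and $\alpha_n,\varepsilon_n\in[0,\epsilon]$ tend to zero, then the iterates (3.1) approach a periodic orbit consisting of at least three points, all outside $C$.*

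*Proof.* Rescaling $F$, we may assume that $\lambda_1=1$. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, where $\langle a,a'\rangle=\operatorname{Re}(a\overline{a'})$.

**Step 1: the parameters.** For $\kappa\in(0,\mu)$, let $c=c_\kappa\in(0,\frac12)$ and define the complex numbers
$$d=\frac1{1-c+ic\kappa},\qquad s=(1-i\kappa)d,\qquad\eta=1-d,\qquad\omega=1-s,\qquad\nu=d-i\kappa.$$
Then
$$\eta=-cs,\qquad\nu=s-i\kappa\eta,\qquad\omega=\frac{-c+i(1+c)\kappa}{1-c+ic\kappa}.$$
The relation $2c(1+\kappa^2)=1-\kappa^2$ gives $|\omega|=1$. As a function of $\kappa$, $\omega$ is rational and nonconstant, with values $-1$ at $0$ and $i$ at $1$. It therefore maps every interval onto a nondegenerate arc. Fix $\kappa$ so close to $\mu$ that $\Theta(\kappa)<M$, and such that $\omega$ is a root of unity of order $K\ge3$.

Put $\beta=-\langle\nu,\eta\rangle$. The identities above give
$$\beta=c|s|^2=\tfrac12(1-\kappa^2)|d|^2,\qquad1-2\operatorname{Re}\eta=|d|^2-|\eta|^2=\frac{(1-\kappa^2)|d|^2}{\Theta(\kappa)}.$$
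Thus $0<\beta=\Theta(\kappa)(\frac12-\operatorname{Re}\eta)$, and we can fix $\delta$ with
$$\beta<\delta<M\big(\tfrac12-\operatorname{Re}\eta\big).\tag{3.10}$$

We have $\operatorname{Re}\nu=(1-c)|d|^2>\beta$ and $\operatorname{Im}\nu<0$. Hence the function $P(\psi)=\langle\nu,e^{i\psi}\rangle+\beta$ satisfies $P(0)>0>P(\pm\pi)$, and $\{\psi\in(-\pi,\pi):P(\psi)>0\}$ is an interval. On this interval $\log P$ is strictly concave, because
$$PP''-(P')^2=-|\nu|^2-\beta\langle\nu,e^{i\psi}\rangle<0.$$
With $\xi=P'(0)/P(0)<0$, it follows that
$$P(\psi)<P(0)e^{\xi\psi},\qquad0<|\psi|<\pi.\tag{3.11}$$

**Step 2: the constraints.** Indices $k$ are taken modulo $K$. Write $\omega^k=e^{i\psi_k}$ with $\psi_k\in(-2\pi,0]$, and let $J=\{k:\psi_k>-\pi\}$. Fix $r$ with $\max\{\frac12,\cos\frac{2\pi}K\}<r<1$. For $(a,\tau)\in\mathbb C\times\mathbb R$ and $N>0$, put
$$\ell_k(a,\tau)=e^{\xi\psi_k}\big(\langle\nu\omega^k,a\rangle+\beta-\delta-\tau\big),\qquad f_k(a,\tau)=N(\langle\omega^k,a\rangle-r)-\delta-\tau,$$
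and define
$$\hat h_1=\tfrac M2|a|^2-\tau,\qquad\hat h_2=\max\Big\{\max_{k\in J}\ell_k,\ \max_{k\notin J}f_k\Big\},\qquad\hat h_3=\max\Big\{\max_{k\notin J}\ell_k,\ \max_{k\in J}f_k\Big\}.$$
By (3.10), $\hat h_2(0)<0$ and $\hat h_3(0)<0$. Let $\hat X_k=(\omega^k,-\delta)$ and $\hat Y_k=(\eta\omega^k,-\delta)$.

Let $j\ne k$. If $j$ and $k$ both belong to $J$, or both lie outside $J$, then (3.11) gives
$$\ell_j(\hat X_k)=e^{\xi\psi_j}P(\psi_k-\psi_j)<e^{\xi\psi_k}P(0)=\ell_k(\hat X_k).$$
In all cases $f_j(\hat X_k)<0<\ell_k(\hat X_k)$, while $f_k(\hat X_k)=N(1-r)$. Fix $N$ large. Then at $\hat X_k$ one of the maxima $\hat h_2,\hat h_3$ is attained only by $\ell_k$, and the other only by $f_k$.

The functions $\ell_0$ and $f_0$ have slope $-1$ in $\tau$, and all other pieces have slope at most $-1$. Hence $\ell_0$ and $f_0$ remain the unique maximal pieces at $\hat X_*=(1,\tau_*)$ for every $\tau_*>0$. Fix $\tau_*$ so large that all three functions $\hat h_i$ are negative at $\hat X_*$.

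Now convolve $\hat h_2$ and $\hat h_3$ with an even, smooth probability density of small support, keeping their names. They become convex $C^\infty$ functions with Lipschitz gradients. They are unchanged near $\hat X_*$ and near each $\hat X_k$, and they remain negative at $0$.

For $\Lambda\ge1$, to be chosen below, and $x=(a,t)$, write $\hat x=(a,\Lambda t)$ and set
$$h_i(x)=\hat h_i(\hat x),\qquad F(x)=(i\kappa a,\Lambda).$$
Let $X_k,Y_k,X_*$ be the points corresponding to $\hat X_k,\hat Y_k,\hat X_*$. The linear part $A$ of $F$ is skew and has norm $\kappa<\mu$. So $F$ is monotone and $\lambda_n=1$ for all $n$.

Only $h_1$ is active at $0$, and $F(0)=-\nabla h_1(0)$. Thus $u=0$ is a solution, its only multiplier is $(1,0,0)$, and $M(u)=M$. Any solution $x=(a,t)$ satisfies $0\le\langle F(x),-x\rangle=-\Lambda t\le-\frac M2|a|^2$, so $x=0$. This proves (i).

**Step 3: one step near the cycle.** At $\hat Y_k$ we have $\ell_k=0$ and $f_k<0$. The linearization of $\hat h_1$ at any point $(\omega^k,\tau)$ takes the value $M(\operatorname{Re}\eta-\frac12)+\delta$ at $\hat Y_k$, and this is negative by (3.10).

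Hence there is $r_0\in(0,\min\{1,\delta\})$, independent of $\Lambda$, with the following property. Suppose that
$$\|\hat x-\hat X_k\|<r_0,\qquad\text{or}\qquad k=0\ \text{ and }\ \hat x=\hat X_*.\tag{3.12}$$
Then one of the three inequalities expressing $y\in C(x)$ is $\ell_k(\hat y)\le0$, and the other two hold whenever $\|\hat y-\hat Y_k\|<r_0$.

The outer normal of the half-space $\{y:\ell_k(\hat y)\le0\}$ is
$$n_k=(\nu\omega^k,-\Lambda)=X_k-F(X_k)-Y_k.$$
Let $\Pi_k$ be the orthogonal projection onto $n_k^\perp$, and put $r_1=r_0/(4+4|\nu|)$. Suppose that (3.12) holds and that $v=x-X_k$ satisfies $\|v\|\le r_1$. Since $\|v-Av\|\le2r_1<\|n_k\|$, the projection of $x-F(x)$ onto this half-space is
$$y=Y_k+v',\qquad v':=\Pi_k(v-Av).$$
The first component of $v'$ has modulus at most $2r_1$. As $v'\perp n_k$, the last coordinate of $\hat y-\hat Y_k$ has modulus at most $2|\nu|r_1$. Thus $\|\hat y-\hat Y_k\|\le r_0/2$. So $y\in C(x)$, and therefore $y=P_{C(x)}(x-F(x))$.

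Since $\eta-i\kappa(\eta-1)=\omega$, the corrected point is
$$z=X_{k+1}+Q_kv,\qquad Q_kv:=v'+A(v-v').$$
The map $Q_k$ is linear. For every $v\in\mathbb R^3$,
$$\langle v-Q_kv,v'\rangle=\langle v-Av-v',v'\rangle+\langle Av',v'\rangle=0.$$
The computation in (3.4) therefore gives
$$\|Q_kv\|^2\le\|v\|^2-(1-\kappa^2)\|v-v'\|^2.\tag{3.13}$$
The points $z$ and $y$ have the same last coordinate, so
$$\|\hat z-\hat X_{k+1}\|\le r_1+2|\nu|r_1<r_0/2.\tag{3.14}$$

**Step 4: attraction.** By (3.13), $\|Q_k\|\le1$, and $\|Q_kv\|=\|v\|$ forces $Q_kv=v\perp n_k$. Since $K\ge3$, the vectors $n_k$ span $\mathbb R^3$. Hence there is $q<1$ such that every product of $K$ consecutive maps $Q_k$ has norm at most $q$.

Choose $\Lambda$ so that $\|X_*-X_0\|=(\tau_*+\delta)/\Lambda\le r_1/2$. Run (3.1), noting that $w_1=X_*$, and put $v_n=w_n-X_{n-1}$ and $e_n=w_{n+1}-z_n$. As long as Step 3 applies to $w_1,\dots,w_n$, we have $v_{n+1}=Q_{n-1}v_n+e_n$ and $\|e_n\|\le D\alpha_n+\varepsilon_{n+1}$, where $D=r_1+\max_k\|X_*-X_k\|$. Therefore
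$$\|v_{n+1}\|\le q^{\lfloor n/K\rfloor}\frac{r_1}2+\sum_{j=1}^nq^{\lfloor(n-j)/K\rfloor}\|e_j\|.\tag{3.15}$$
Choose $\epsilon>0$ such that
$$\frac{K(D+1)\epsilon}{1-q}\le\frac{r_1}2,\qquad\Lambda(D+1)\epsilon\le\frac{r_0}2.$$
Then (3.14) and (3.15) show that Step 3 applies to $w_{n+1}$ as well. By induction, (3.15) holds for all $n$. Since $e_n\to0$, it gives $v_n\to0$, and so $\|x_n-X_{n-1}\|\to0$. Finally, $h_1(X_k)=M/2+\delta>0$. This proves (ii). □

We next give two further consequences of Lemma 3.2 and its proof. The first concerns the unanchored method, with an optional damping factor in the step size rule.

**Algorithm 3.2.** Choose $\mu\in(0,1)$, $\lambda_1>0$, $\zeta\ge0$ and $x_1\in H$. Compute
$$\begin{cases}y_n=P_{C(x_n)}(x_n-\lambda_nF(x_n)),\\ x_{n+1}=y_n-\lambda_n(F(y_n)-F(x_n)),\\ \lambda_{n+1}=\min\left\{\dfrac{\lambda_n}{1+\zeta\|x_n-y_n\|^2},\ \dfrac{\mu\|x_n-y_n\|}{\|F(x_n)-F(y_n)\|}\right\}.\end{cases}$$

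**Theorem 3.3.** *Assume (A1) and (A2), and let some solution $u$ have a multiplier. Suppose that $\zeta>0$ or $\lambda_1M(u)<\Theta(\mu)$. Then $\lambda_\infty:=\lim\lambda_n>0$ and $S:=\sum_n\|x_n-y_n\|^2<\infty$. The averages $\bar y_N=\sum_{n\le N}\lambda_ny_n/\sum_{n\le N}\lambda_n$ satisfy*
$$h_i(\bar y_N)\le\frac{\lambda_1L_iS}{2\lambda_\infty N},\qquad\langle F(v),\bar y_N-v\rangle\le\frac{\|x_1-v\|^2+\lambda_1^2L^2S}{2\lambda_\infty N},\quad\forall\,v\in C.$$
*If every solution has a multiplier, then $\{x_n\}$ converges weakly to a solution.*

*Proof.* Put $d_n=x_n-y_n$. If $\zeta=0$, then $\lambda_\infty>0$ and (3.8) holds with $w_n=x_n$ and $z_n=x_{n+1}$. Summation gives $S<\infty$.

Let $\zeta>0$ and suppose that $\lambda_n\to0$. Lemma 3.2 with $c=0$ and $\rho=\lambda_nL$ gives $\|x_{n+1}-u\|^2\le\|x_n-u\|^2-\frac12\|d_n\|^2$ for large $n$. So $S<\infty$. We may take $L>0$, and then
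$$\min\{\lambda_{n+1},\mu/L\}\ge\frac{\min\{\lambda_n,\mu/L\}}{1+\zeta\|d_n\|^2}.$$
This yields $\inf\lambda_n>0$, a contradiction. Thus $\lambda_\infty>0$, and $\prod_n(1+\zeta\|d_n\|^2)\le\lambda_1/\lambda_\infty$ shows that $S<\infty$.

Since $y_n\in C(x_n)$, Lemma 2.1 gives $h_i(y_n)\le\frac{L_i}2\|d_n\|^2$. The first estimate follows by convexity. The second follows by summing (3.4) and using (3.5).

Finally, let $v$ be a solution with a multiplier. Lemma 3.2 with $c=0$ and $\rho=\lambda_1L$ gives $\|x_{n+1}-v\|^2\le\|x_n-v\|^2+K_v\|d_n\|^2$ for some constant $K_v$. Hence $\|x_n-v\|$ converges, and Lemmas 3.1 and 2.3 complete the proof. □

For $\zeta=0$, the threshold is exact here too. Indeed, take $\alpha_n=\varepsilon_n=0$ in Theorem 3.2. Then $\bar y_N\to(0,-\delta/\Lambda)\notin C$.

The second consequence concerns the method without Tseng's correction. When $F$ is the gradient of a smooth convex function, this is sequential quadratic programming with full steps and the matrix $\lambda^{-1}I$ in place of the Hessian.

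**Theorem 3.4.** *Assume (A1), and let $F$ be $1/L$-cocoercive. Suppose that every solution has a multiplier, and that $\lambda>0$ satisfies*
$$\lambda\big(2L+3M(u)\big)<4$$
*for some solution $u$. Then the iterates $x_{n+1}=P_{C(x_n)}(x_n-\lambda F(x_n))$ converge weakly to a solution.*

*Proof.* Let $x=x_n$, $y=x_{n+1}$ and $d=x-y$. Cocoercivity gives
$$\langle F(x)-F(u),y-u\rangle\ge\tfrac1L\|F(x)-F(u)\|^2-\langle F(x)-F(u),d\rangle\ge-\tfrac L4\|d\|^2.$$
The projection inequality gives $\langle d,y-u\rangle\ge\lambda\langle F(x),y-u\rangle$. Hence
$$\|x-u\|^2-\|y-u\|^2\ge\big(1-\tfrac{\lambda L}2\big)\|d\|^2+2\lambda\langle F(u),y-u\rangle.$$
The derivation of (3.7) uses only $y\in C(x)$ and $s=x-z$, so it applies with $z=y$ and $s=d$. Thus
$$V(x)-V(y)\ge\big[1-\tfrac{\lambda L}2-\lambda M(1-c+c^2)\big]\|d\|^2.$$
Taking $c=\frac12$ and $M$ close to $M(u)$, we get $\sum\|x_n-x_{n+1}\|^2<\infty$. The same inequality with $c=0$, at an arbitrary solution $v$, then shows that $\|x_n-v\|$ converges. Now apply Lemmas 3.1 and 2.3. □

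## 4. Examples

The following examples show that Theorem 3.4 is sharp, and that both monotonicity and total relaxation are needed for a positive threshold.

**Example 4.1** (Pseudomonotone operators). In Theorem 3.2, the points $w_n$ and $y_n$ stay outside a fixed ball around $u=0$. Let $f$ be a smooth positive function that equals $1$ outside this ball, and replace $F$ by $fF$.

The new operator is Lipschitz. It is pseudomonotone, being a positive multiple of a monotone operator. The solution, the iterates and the step sizes are unchanged, while $M(u)$ is multiplied by $f(0)$. Hence, for pseudomonotone operators, Algorithm 3.1 can fail at every positive value of $\lambda_1M(u)$.

**Example 4.2** (Sharpness of Theorem 3.4). Normalize $\lambda=1$, and let $M>0$ and $2L+3M>4$. Decreasing $L$ if necessary, we may assume that $0\le L<2$. Choose $\delta$ with $2-L<\delta<3M/2$. Let $\chi$ be a smooth convex function with $\chi(a)=|a|$ for $|a|\ge\frac12$ and $(2-L)(\chi(0)+1)<\delta$. On $\mathbb R^2$ put
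$$F(a,t)=(La,1),\qquad h_1=\tfrac M2a^2-t,\qquad h_2=(2-L)(\chi(a)+1)-t-\delta.$$
The unique solution is $u=0$. The constraint $h_2$ is inactive there, and $M(u)=M$.

Let $X_\pm=(\pm1,-\delta)$. The linearizations of $h_1$ and $h_2$ at $X_\pm$ take the values $\delta-3M/2<0$ and $0$ at $X_\mp$. Moreover,
$$X_\pm-F(X_\pm)-X_\mp=(\pm(2-L),-1)=\nabla h_2(X_\pm).$$
So the iterates starting at $X_+$ alternate between $X_+$ and $X_-$.

Near $u$ the iteration map is smooth, and its Jacobian at $u$ has eigenvalues $1-L-M$ and $0$. For $L=0$ and $\frac43<M<2$, the solution is therefore locally attracting although a cycle exists. Thus local stability does not detect the threshold.

**Example 4.3** (A single half-space). Take the data of Example 4.2 with $L=0$, but now with $\delta=\frac52$ and any $M\in(0,2]$. Suppose that only the most violated constraint is linearized, as happens when $C$ is described by the single function $\max\{h_1,h_2\}$. Since $h_2(X_\pm)=4>h_1(X_\pm)$, the same cycle occurs, however small $M$ is. Tseng's correction vanishes because $F$ is constant. In contrast, the totally relaxed iteration converges for every $M<\frac43$, by Theorem 3.4.

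## 5. Conclusion

For monotone Lipschitz variational inequalities in Hilbert spaces with smooth convex constraints, we found the exact step size threshold $\Theta(\mu)$ of the totally relaxed self-adaptive Tseng method with $T=I$. For the value $\mu=\frac12$ used in the experiments of [5], it equals $60/71$. We also obtained the sharp condition $\lambda(2L+3M)<4$ for the totally relaxed projection method with a cocoercive operator.

We have not settled the case of equality, or whether the threshold of the Tseng method is larger when $m\le2$. Over the class of all firmly nonexpansive mappings $T$, our results place the threshold between $1-\mu^2$ and $\Theta(\mu)$.
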